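# A Logarithmic Threshold for Coalitional Manipulation of Borda with Split Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Borda rule with $z$ candidates, each vote awards $z-1,z-2,\dots,0$ points in order of preference. We study a coalition of total weight $2$ that may split its weight among $k$ accounts. It faces one unweighted non-manipulator and a fixed number $d\ge 1$ of weighted ones, whose weights are part of the input. We show that the complexity changes at $d\log_2 z$ accounts. For every fixed $0<\epsilon<1$, deciding whether a manipulation exists is NP-complete for each efficiently computable $k=k(z)$ with $2\le k\le(d-\epsilon)\log_2 z$, and is in P for $k\ge(d+\epsilon)\log_2 z$. Unconditionally, the number of accounts that a manipulable election requires is $(d+o(1))\log_2 z$ in the worst case.

## 1 Introduction

A voting rule turns the preferences of several agents into one decision. By the Gibbard–Satterthwaite theorem, every non-dictatorial rule with at least three possible outcomes sometimes rewards an insincere vote [Gibbard, 1973; Satterthwaite, 1975]. One may still hope that such *manipulation* is computationally hard.

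For the Borda rule, this is so when voters collude. Conitzer et al. [2007] showed NP-hardness for weighted coalitions. Davies et al. [2011] and Betzler et al. [2011] showed it for two unweighted manipulators. Shen et al. [2020] reduced the electorate to two unweighted manipulators and two non-manipulators of weights $w$ and $1$. They proved that manipulation always succeeds for $w\le1$ and is NP-hard for each fixed rational $w>1$. They asked about larger coalitions, and conjectured that hardness occurs exactly when the manipulators have less total weight than the other voters.

One of their motivations is delegated proof of stake, where a voter's weight is her stake. Stake can be moved between accounts, so a coalition is naturally described by its total weight, as in their conjecture. In this paper, we keep the coalition's total weight at $2$ and let it divide this weight among $k$ accounts, each of which casts one vote. We also allow $d$ weighted non-manipulators in place of one. We ask how far beyond $k=2$ the hardness extends.

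Our main contribution is a sharp boundary at $d\log z$ accounts, where logarithms are to base $2$.

- For $2\le k\le(d-\epsilon)\log z$ the problem is NP-complete. The weights are part of the input, but they can be confined to any open set on which the non-manipulators outweigh the coalition. For large $z$, we also construct elections that need exactly $k$ accounts, for every $k$ in this range.
- For large $z$, $(d+\epsilon)\log z$ accounts suffice whenever any number does, and a sorting test decides the problem. We do not claim an efficient construction of the votes for this many accounts.

For $d=1$, the boundary at $w=1$ therefore persists, in the split-weight setting, up to $(1-\epsilon)\log z$ manipulators. It disappears at $(1+\epsilon)\log z$. The weights cannot be fixed in such a hardness result unless P = NP: we show that $\lceil\log Q\rceil+5$ accounts make the problem easy when the weights have common denominator $Q$.

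**Related Work** A single manipulator can be handled greedily [Bartholdi et al., 1989]. At the other extreme, Xia et al. [2010] gave a polynomial algorithm for manipulators whose votes are arbitrarily divisible, and Koutecký et al. [2026] study bribery in divisible electorates. Carathéodory's theorem shows that $z-1$ accounts are as good as arbitrary divisibility. We know of no earlier study of the range between two and $z-1$ accounts. Weight splitting has been examined for weighted voting games [Aziz et al., 2011] and for concave token voting [Bennett et al., 2026].

One of our tools, Lemma 4, describes sums of four permutations. It is a discrete counterpart of a theorem of Mao et al. [2019] on sums of three or more uniform random variables. Guo et al. [2026] state such a description for any number of Borda votes. It fails for two votes, as the score vector $(3,3,3,7,7,7)$ shows, so we prove the case we need.

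## 2 Preliminaries

The candidates are $c_1,\dots,c_n$ and the coalition's favorite $c^*$, so $z=n+1$. The non-manipulators are $N_0,N_1,\dots,N_d$, with weights $w_0=1$ and $w_1,\dots,w_d>0$. Voter $N_r$ gives candidate $c$ the score $v_r(c)\in\{0,\dots,n\}$, which is then multiplied by $w_r$.

A *manipulation with $k$ accounts* consists of real weights $\lambda_1,\dots,\lambda_k\ge0$ with sum $2$ and one vote per account. As in Shen et al. [2020], it is *successful* if no total score exceeds that of $c^*$. For a function $k=k(z)$, the problem $k$-SBM$_d$ (split Borda manipulation) asks whether a successful manipulation exists. Its input is the non-manipulators' votes and their rational weights.

We may assume that every account ranks $c^*$ first. The vote of an account is then a permutation of the vector $\iota=(0,1,\dots,n-1)$. Define the *capacity* of $c_i$ as
$$t_i=2n+\sum_{r=0}^d w_r\bigl(v_r(c^*)-v_r(c_i)\bigr).$$
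A manipulation succeeds exactly when it gives each $c_i$ at most $t_i$ weighted points.

Let $\Pi$ be the convex hull of the permutations of $\iota$. Votes of total weight $A$ produce exactly the vectors in $A\Pi$. Any $j$ coordinates of such a vector have sum at least $A\binom j2$, with equality for $j=n$.

A *bridge* is a nonnegative sequence $g=(g_0,\dots,g_n)$ with $g_0=g_n=0$. We write $\partial g=(g_i-g_{i-1})_{i=1}^n$. The *second differences* of $g$ are the numbers $g_{j-1}-2g_j+g_{j+1}$ for $0<j<n$.

## 3 Efficient Decision for $k\ge(d+\epsilon)\log z$

**Definition 1 (PREFIX algorithm).** Number the candidates so that $t_1\le\dots\le t_n$, and let $s_j=t_1+\dots+t_j-j(j-1)$ for $0\le j\le n$. Accept if every $s_j$ is nonnegative.

Any $j$ candidates receive at least $j(j-1)$ points from the coalition. Hence no manipulation succeeds when PREFIX rejects.

**Theorem 1.** *Fix $d\ge1$ and $\epsilon>0$, and let $z$ be sufficiently large in terms of $d$ and $\epsilon$. For all positive real $w_1,\dots,w_d$, if PREFIX accepts, then some manipulation with at most $(d+\epsilon)\log z$ accounts succeeds. Consequently, $k$-SBM$_d$ is in P when $k(z)\ge(d+\epsilon)\log z$.*

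### 3.1 Weights with a Common Denominator

We begin with a bound that does not depend on $z$.

**Theorem 2.** *Let $Q$ be a positive integer. Suppose that the capacities are multiples of $1/Q$, as they are when the weights are. If PREFIX accepts, then $\lceil\log Q\rceil+5$ accounts suffice.*

The first lemma discards capacity that will not be used.

**Lemma 1.** *If PREFIX accepts, then $e_j=s_j-\min_{i\ge j}s_i$ defines a bridge whose second differences are at least $-2$. Moreover, $u=2\iota+\partial e$ satisfies $u\le t$.*

*Proof.* The sequence $W_j=\min_{i\ge j}s_i$ is nondecreasing, with $W_0=0$ and $W_n=s_n$. So $e$ is a bridge and $u=t-\partial W\le t$. If $e_j=0$, the second difference at $j$ is nonnegative. If $e_j>0$, then $W_{j+1}=W_j$. Hence $u_{j+1}=t_{j+1}\ge t_j\ge u_j$, which is the required inequality. ∎

The next lemma is a standard extreme-point argument. See Kleiner et al. [2021] for a continuous version.

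**Lemma 2.** *Let $A>0$. If a bridge $g$ has second differences at least $-2A$, then $A\iota+\partial g\in A\Pi$.*

*Proof.* These bridges form a polyhedron in $\mathbb R^{n-1}$. It is bounded, because $g_j-Aj(n-j)$ is convex in $j$ and vanishes at both ends. So it suffices to treat a vertex.

Each index $0<j<n$ has two constraints. They cannot both be tight, since $g_j=0$ makes the second difference nonnegative. A vertex therefore has exactly one tight constraint at every such index. Between consecutive zeros $a<b$ of $g$, this gives $g_j=A(j-a)(b-j)$. For $a<i\le b$, coordinate $i$ of $A\iota+\partial g$ is then $A(a+b-i)$. This is $A$ times the vote obtained by reversing each of these blocks of $\iota$. ∎

**Lemma 3.** *Let $A$ be a positive integer. Every integer vector in $A\Pi$ is produced by at most $\lceil\log A\rceil+4$ votes of total weight $A$.*

We prove Lemma 3 by repeated halving. The last step of the halving needs the following fact. Its proof uses the relaxed manipulations of Davies et al. [2011] and an alternating-tree argument in the style of Haxell [1995].

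**Lemma 4.** *Every integer vector $y\in4\Pi$ is a sum of four votes.*

*Proof.* Take four cards of each value $0,\dots,n-1$, and deal four cards to each of the $n$ candidates. By König's theorem, a $4$-regular bipartite multigraph splits into four perfect matchings. So every deal comes from four votes. Let $h_i$ be the sum of the cards of $c_i$, and choose a deal minimizing $\sum_i|h_i-y_i|$. Suppose that $h\ne y$. Fix a candidate with $h_i>y_i$ and call her the *root*.

A *cascade* is a sequence of distinct candidates starting with the root, in which each later member has one designated *entry card*. The value of an entry card must be one less than the value of a non-entry card of an earlier member.

A cascade *reaches* $x\ge0$ if a member has a non-entry card of value $x+1$. The earliest such member is the *provider* of $x$. The *parent* of a non-root member is the provider of her entry value. A non-member who holds a card of a reached value can be appended, with that card as her entry.

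Every member $c_i$ of a cascade has $h_i\ge y_i$. Otherwise, follow the parent relation from $c_i$ to the root. At each step, exchange the child's entry card, of value $x$, with the parent's non-entry card of value $x+1$. The root loses one point, $c_i$ gains one, and all other sums stay the same. This contradicts the choice of the deal.

*Claim. If some cascade reaches $x\ge1$, then some cascade reaches $x-1$.*

The claim gives a contradiction as follows. The values reached by cascades form a set $\{0,\dots,a-1\}$, possibly empty. Let $R$ be the set of all members of cascades. They hold every card of value below $a$ and no card of value above $a$. Hence $\sum_R h_i=4\binom{|R|}2\le\sum_R y_i$. But $h_i\ge y_i$ throughout $R$, strictly at the root.

Suppose that the claim fails. For every $q\ge1$, we construct $q$ distinct positive values, called *marks*, and a set $F$ of $q-1$ marked cards. Here a card is *marked* if its value is a mark. Call a cascade *good* if it reaches all marks and has no entry card in $F$. We maintain two properties:

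(a) a good cascade exists;

(b) in a good cascade, every marked card held by a member is an entry card.

Since there are only $n$ values, this construction is impossible, and the claim follows. For $q=1$, mark a value at which the claim fails and let $F=\emptyset$.

Given $q$ marks, take a shortest good cascade $\mathcal T$ and view it as a tree under the parent relation. The subtree of every member contains the provider of a mark, since otherwise it could be deleted. For a member $c$ with a marked entry, choose a mark whose provider has least depth in the subtree of $c$. Then $c$ is the last member with a marked entry on the path from the root to this provider. Indeed, the parent of a later one would provide a mark at smaller depth in that subtree. So the chosen mark determines $c$. By (b), the members of $\mathcal T$ hold at most $q$ marked cards.

At least $4q-q-(q-1)=2q+1$ marked cards therefore lie outside $F$ and belong to non-members. The holder of such a card can be appended through it, so by (b) her other three cards are unmarked. Thus these holders are distinct, and together they have at least $6q+3>4(q+1)$ unmarked cards.

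The unmarked values form at most $q+1$ intervals, so one interval contains five of these cards. The five have neither a common holder nor a common value. Hence two of them differ in both respects. We obtain distinct holders $b,b'$ with cards of values $x>x'$, respectively, and no mark in $[x',x]$.

Let $F'$ be $F$ together with the marked card of $b'$. Call a value *available* if it is reached by a good cascade with no entry card in $F'$. Appending $b$ to $\mathcal T$ shows that $x-1$ is available.

The value $x'$ is not available. If it were, take a cascade witnessing this, and append $b'$ through her card of value $x'$ unless she is already a member. The result is a good cascade in which the marked card of $b'$ is not an entry, contrary to (b).

So there is an available value $\mu$ with $x'<\mu<x$ such that $\mu-1$ is not available. Add $\mu$ as a mark and replace $F$ by $F'$. Property (a) holds because $\mu$ is available. Property (b) persists for the old marks, and it holds for $\mu$ because $\mu-1$ is not available. ∎

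*Proof of Lemma 3.* Let $y$ be the vector. For $A=1$, apply Lemma 4 to $4y$. For $A\ge2$, renumber the coordinates so that $y$ is nondecreasing. Then $y=A\iota+\partial g$ for an integer bridge $g$ with second differences at least $-A$. Put $A'=\lceil A/2\rceil$ and cast the vote $\iota$ with weight $A-A'$. The remainder $A'\iota+\partial g$ is an integer vector, and it lies in $A'\Pi$ by Lemma 2. Since $\lceil\log A'\rceil=\lceil\log A\rceil-1$, induction applies. ∎

*Proof of Theorem 2.* By Lemmas 1 and 2, $Qu$ is an integer vector in $2Q\Pi$. Apply Lemma 3 and divide all weights by $Q$. ∎

### 3.2 Arbitrary Weights

Without a small denominator, we need an economical system of digits for fractional parts. All place values must be nonnegative, because they will become weights of accounts. For $\xi\in\mathbb R^d$ and an integer $Z\ge1$, let
$$V(Z)=\{\operatorname{frac}(\xi\cdot x):x\in\mathbb Z^d,\ \|x\|_\infty\le Z\}.$$
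Put $D=d+1$ and $B=(8D+10)^D$, and fix an integer $L>B$.

**Lemma 5.** *There is an integer*
$$r(Z)=\frac{d\log Z}{\log(L/B)}+O_{d,L}(1),$$
*independent of $\xi$, with the following property. For every $\xi$ there are $\gamma_1,\dots,\gamma_{r(Z)}\ge0$ such that each element of $V(Z)$ equals $\sum_i\alpha_i\gamma_i$ for some digits $\alpha_i\in\{0,\dots,L\}$.*

*Proof.* Let $\phi(x,y)=\xi\cdot x-y$ on $\mathbb R^D$. For a compact convex set $K=-K$, let $\#K$ be its number of integer points. Let $\operatorname{Val}(K)$ be the set of nonnegative values of $\phi$ at these points. We use the standard bound
$$\#(aK)\le(2a)^D\,\#K\qquad(a=1,2,\dots).\tag{1}$$
It holds because integer points $p,p'\in aK$ that are congruent modulo $2a$ give an integer point $(p-p')/(2a)$ of $K$.

Start with $K_0=\{(x,y):\|x\|_\infty\le Z,\ |\phi(x,y)|\le1\}$. Then $V(Z)\subseteq\operatorname{Val}(K_0)$ and $\#K_0\le3(2Z+1)^d$.

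In each step we record some place values and replace the current set $K$ by a set $K'$. Every element of $\operatorname{Val}(K)$ will be an element of $\operatorname{Val}(K')$ plus a combination of the new place values with digits at most $L$. We stop when $H=\max\operatorname{Val}(K)$ is zero. Let $E$ be the linear span of the integer points of $K/L$.

*Case 1: $E$ is the span of $K$.* Choose a basis of $E$ consisting of integer points $b_i\in K/L$ with $\phi(b_i)\ge0$. Take $p_0\in K$ with $\phi(p_0)=H$, write $p_0/L=\sum_i\theta_ib_i$, and let $b=\sum_i\lceil\theta_i\rceil b_i$. Then $b$ is an integer point of $\frac{D+1}{L}K$, and $\phi(b)\ge H/L$. Record $\phi(b)$ and let
$$K'=(D+2)K\cap\{|\phi|\le\phi(b)\}.$$
For an integer point $p\in K$ with $\phi(p)\ge0$, the digit $\alpha=\lfloor\phi(p)/\phi(b)\rfloor$ is at most $L$. The point $p-\alpha b$ lies in $K'$ and has nonnegative value, as required.

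The translates $K'+3jb$ for $0\le j<L$ are disjoint and lie in $(4D+5)K$. By (1), $\#K'\le(B/L)\,\#K$.

*Case 2: $E$ is smaller than the span of $K$.* Integer points of $K$ that are congruent modulo $2L$ differ by an element of $E$. So the integer points of $K$ with nonnegative value lie in at most $(2L)^D$ cosets of $E$. In each of these cosets, choose such a point of least value and record that value. Subtracting the chosen point from any other such point in its coset leaves a point of $K'=2K\cap E$ with nonnegative value. By (1), $\#K'\le4^D\,\#K$.

The dimension never rises, and it falls in Case 2. So Case 2 occurs at most $D$ times. Since $\#K\ge1$ always, Case 1 occurs at most $\log(4^{D^2}\#K_0)/\log(L/B)$ times. Padding the list of place values with zeros makes its length independent of $\xi$. ∎

Applying Lemma 5 directly to the prefix sums would need $Z=n^2$ and lose a factor of two. We avoid this loss by separating a part that is constant on long intervals, for which each digit costs only five accounts.

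*Proof of Theorem 1.* Choose $L>B$ so large that
$$\frac{d(\lceil\log L\rceil+14)}{\log(L/B)}<d+\epsilon.\tag{2}$$
Let $r_1=r(2Ln)$, $r_2=r(n^2)$ and $M=r_1+2r_2+1$, and take $\xi=M(w_1,\dots,w_d)$. With $e$ and $u$ from Lemma 1, write $Me=g+f$, where $g$ is the integer part and $f$ the fractional part. We will produce
$$Mu=2M\iota+\partial g+\partial f$$
by votes of total weight $2M$. Dividing the weights by $M$ then gives a successful manipulation.

Let $X_j\in\mathbb Z^d$ have coordinates $\sum_{i\le j}(v_r(c^*)-v_r(c_i))$ for $1\le r\le d$. Then $Ms_j\equiv\xi\cdot X_j\pmod1$ and $\|X_j-X_{j'}\|_\infty\le n|j-j'|$.

A *stretch* is a maximal interval of indices with $e_j>0$. If $j^*$ is the index just after a stretch, then throughout the stretch
$$e_j=s_j-s_{j^*},\qquad f_j=\operatorname{frac}\bigl(\xi\cdot(X_j-X_{j^*})\bigr).$$
Cut every stretch with at least $L$ indices into *pieces* of between $L$ and $2L-1$ consecutive indices. Let $\bar f_j$ be the minimum of $f$ on the piece containing $j$, and let $\bar f_j=0$ outside the pieces.

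Both $\bar f$ and $f-\bar f$ are bridges with entries in $[0,1)$, and
$$\bar f_j\in V(n^2),\qquad f_j-\bar f_j\in V(2Ln).$$
For the second inclusion, note that on a piece $f_j-\bar f_j\equiv\xi\cdot(X_j-X_{j'})\pmod 1$ with $|j-j'|<2L$. On a stretch that was not cut, $j^*-j<L$.

When we apply Lemma 5 below, equal entries get equal digits and zero entries get zero digits. We discard digit sequences that vanish identically.

**Votes for $g$.** The bridge $g$ has second differences at least $-2M-2$. By Lemmas 2 and 3, $(M+1)\iota+\partial g$ is produced by $\lceil\log(M+1)\rceil+4$ votes of total weight $M+1$.

**Votes for $f-\bar f$.** Lemma 5 writes $f-\bar f$ as a sum of at most $r_1$ terms $\gamma\alpha$, where $\alpha$ is an integer bridge with maximum $A\le L$. Here $\gamma A<1$, since all terms are nonnegative. The second differences of $\alpha$ are at least $-2A$. By Lemmas 2 and 3, $\gamma(A\iota+\partial\alpha)$ is produced by $\lceil\log L\rceil+4$ votes of total weight $\gamma A<1$.

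**Votes for $\bar f$.** Likewise, $\bar f$ is a sum of at most $r_2$ terms $\gamma\beta$ with $\gamma<1$. Each $\beta$ has entries in $\{0,\dots,L\}$, is constant on each piece, and vanishes elsewhere. Number the pieces from left to right. Write $\beta=\beta'+\beta''$, with $\beta'$ supported on the odd pieces and $\beta''$ on the even ones.

For an odd piece $\{a,\dots,b\}$, adding $\partial\beta'$ to $\iota$ moves at most $L$ points from coordinate $b+1$ to coordinate $a$. These two coordinates of $\iota$ differ by at least $L$, and different odd pieces involve disjoint pairs of coordinates. So $\iota+\partial\beta'$ is a convex combination of votes obtained from $\iota$ by transposing some of these pairs. The same holds for $\beta''$. Hence $2\iota+\partial\beta\in2\Pi$. By Lemma 3, $\gamma(2\iota+\partial\beta)$ is produced by five votes of total weight $2\gamma<2$.

The weight used so far is at most $(M+1)+r_1+2r_2=2M$. One more account casts $\iota$ with the remaining weight, and the votes then sum to $Mu$. Their number is at most
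$$r_1(\lceil\log L\rceil+4)+5r_2+\lceil\log(M+1)\rceil+5=\frac{d(\lceil\log L\rceil+14)}{\log(L/B)}\log z+O(\log\log z).$$
By (2), this is below $(d+\epsilon)\log z$ for large $z$.

PREFIX therefore decides $k$-SBM$_d$ for large $z$. For each of the finitely many other values of $z$, enumerate the possible sets of votes and solve a linear program for their weights. ∎

## 4 Hardness Results with $k\le(d-\epsilon)\log z$

We now show that the constant $d$ cannot be lowered. Like the earlier reductions for two manipulators, ours starts from 2-numerical matching with target sums.

**Definition 2.** An instance of 2NMTS consists of integers $a_1,\dots,a_m\in[0,2m-2]$ with sum $m(m-1)$. The question is whether there are bijections $\sigma,\pi:\{1,\dots,m\}\to\{0,\dots,m-1\}$ with $\sigma(i)+\pi(i)=a_i$ for all $i$.

This problem is NP-complete [Yu et al., 2004]. The formulation above appears in Shen et al. [2020].

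**Theorem 3.** *Fix $d\ge1$, $0<\epsilon<1$, and a nonempty open set $U$ of positive vectors $(w_1,\dots,w_d)$ with $w_1+\dots+w_d>1$.*

1. *Let $k(z)$ be computable in time polynomial in $z$, with $2\le k(z)\le(d-\epsilon)\log z$ for large $z$. Then $k$-SBM$_d$ is NP-complete, and it remains NP-hard for weights in $U$.*
2. *For every large $z$ and every integer $2\le k\le(d-\epsilon)\log z$, some election with $z$ candidates and weights in $U$ has a successful manipulation with $k$ accounts and none with fewer.*

Membership in NP follows by guessing the votes and solving a linear program for the weights.

For the rest, let $\eta=1/\lceil2d/\epsilon\rceil$. Take a large $z$, an integer $2\le k\le(d-\epsilon)\log z$, and a 2NMTS instance with $m\le z^{\eta/4}$. All asymptotic estimates below are uniform in $k$ and in this instance. We build an election in which certain pairs of candidates force $k-2$ accounts to be tiny. The other two accounts must then solve the matching problem.

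**Construction of the weights.** Fix a rational point $(\omega_1,\dots,\omega_d)\in U$, and let $\Omega=\sum_r\omega_r>1$. By Bertrand's postulate, there are distinct primes $Q_1,\dots,Q_d$ between $z^{1-\eta}$ and $2^{d+1}z^{1-\eta}$. Choose $P_r\in\{\lfloor\omega_rQ_r\rfloor+1,\lfloor\omega_rQ_r\rfloor+2\}$ not divisible by $Q_r$, and set $w_r=P_r/Q_r$.

These weights lie in $U$ for large $z$. Their sum $w$ satisfies $w>1$ and $w=\Omega+o(1)$. Their common denominator $Q=Q_1\cdots Q_d$ is at least $z^{d-\epsilon/2}$.

**Construction of the capacities.** Let $\ell=\lceil\sqrt k\rceil$. Write $k-2=k_1+\dots+k_p$ with $0\le p\le\ell$ and $1\le k_i\le\ell$. Define
$$\gamma_1=1/Q,\qquad\gamma_{i+1}=k\,2^{k_i}\gamma_i,\qquad\rho=\gamma_{p+1}.$$
For large $z$,
$$\rho=k^p2^{k-2}/Q\le z^{-\epsilon/2+o(1)}\le\frac1{2m}.\tag{3}$$
Let $b_1,\dots,b_T$ list the number $1$ and all numbers $a\gamma_i$ with $1\le i\le p$ and integer $1\le a<2^{k_i}$. Then $T\le1+\ell2^\ell=z^{o(1)}$.

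There are $S=2T+m\le z^{\eta/3}$ *core candidates* $c_1,\dots,c_S$, for whom we prescribe the following capacities.

- For $1\le j\le T$, the two members of *pair $j$* have capacities $4(j-1)+b_j$ and $4(j-1)+2-b_j$.
- For $1\le i\le m$, the $i$-th *matching candidate* has capacity $4T+a_i$.

Call these numbers $\tau_1,\dots,\tau_S$. They are multiples of $1/Q$ in $[0,2S]$.

**Construction for $c^*$ and the core candidates.** Fix a positive integer $\nu$ such that $\theta=1/(2\nu)$ is at most $(\Omega-1)/4$, and put $\delta=\theta/(2+2\Omega)$. Let
$$X=\Bigl\lfloor\Bigl(1-\delta-\frac2{1+\Omega}\Bigr)n\Bigr\rfloor,\qquad Y=\lfloor(1-\delta)n\rfloor,\qquad\Gamma=2S+\sum_{r=1}^d(P_r+Q_r).$$
Then $X\ge0$ and $S\Gamma=O(z^{1-2\eta/3})=o(n)$. Every non-manipulator gives $c^*$ the score $X$.

For $1\le i\le S$ and $1\le r\le d$, choose integers $v_r(c_i)\in[Y+i\Gamma,\,Y+i\Gamma+Q_r)$ such that
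$$\sum_{r=1}^dw_r\bigl(X-v_r(c_i)\bigr)\equiv\tau_i\pmod1.$$
After multiplication by $Q$, this condition splits into one congruence modulo each $Q_r$. That congruence involves only $v_r(c_i)$, with the invertible coefficient $-P_rQ/Q_r$. So the choice is possible. Now set
$$v_0(c_i)=2n+X+\sum_{r=1}^dw_r\bigl(X-v_r(c_i)\bigr)-\tau_i.$$
This is an integer, and it gives $c_i$ the capacity $\tau_i$.

We check that these scores are legal. For $r\ge1$, the scores $v_r(c_i)$ increase strictly with $i$. For $N_0$, we have
$$v_0(c_i)=2n+X+w(X-Y)-wi\Gamma-\zeta_i\qquad\text{with }0\le\zeta_i<\Gamma.$$
These scores decrease strictly with $i$, because $w>1$. Finally, $2n+X+w(X-Y)=(1-\delta)n+o(n)$. So every core score in every vote is $(1-\delta)n+o(n)$, which lies in $(X,n]$ for large $z$.

**Construction for the remaining candidates.** Number the other candidates $0,\dots,n-S-1$ and call them *dummies*. Voters $N_1,\dots,N_d$ give them their unused scores in increasing order, and $N_0$ does so in decreasing order. From the non-manipulators, dummy $i$ receives at most
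$$w(i+S+1)+n-i=n+(\Omega-1)i+o(n).\tag{4}$$

**Lemma 6.** *The constructed election has a successful manipulation with $k$ accounts only if the answer to the 2NMTS instance is "Yes". In every such manipulation, all $k$ accounts have positive weight.*

*Proof.* The first $j$ pairs have total capacity $2\binom{2j}2$, which is the least that the coalition can give them. So every account of positive weight gives them the scores $0,\dots,2j-1$, and each of them receives exactly her capacity. This holds for every $j$, so pair $j$ gets the scores $2j-2$ and $2j-1$ from each such account. The accounts that give the higher score to its first member must have total weight $b_j$. Thus every $b_j$ is the weight of a set of accounts.

Fix $i\le p$, and let $I_i=[\gamma_i/k,\ 2^{k_i}\gamma_i)$. For each integer $0\le a<2^{k_i}$, choose a set of accounts of weight $a\gamma_i$. None of these sets contains an account of weight at least $2^{k_i}\gamma_i$. All accounts lighter than $\gamma_i/k$ together weigh less than $\gamma_i$. So any two of the $2^{k_i}$ sets differ in an account with weight in $I_i$. Hence at least $k_i$ accounts have weight in $I_i$.

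The intervals $I_i=[\gamma_i/k,\gamma_{i+1}/k)$ are disjoint. We thus obtain $k-2$ accounts of positive weight whose total weight is at most $\rho<1$. Some set of accounts has weight $1$, and so does its complement. Each of these two sets must contain exactly one of the two remaining accounts. Both of these accounts therefore have weight at least $1-\rho$.

Let these two accounts give the $i$-th matching candidate the scores $2T+\sigma(i)$ and $2T+\pi(i)$. Scores below $2T$ go to the pairs in every account. So $\sigma$ and $\pi$ are nonnegative and injective, and the candidate's capacity implies
$$(1-\rho)\bigl(\sigma(i)+\pi(i)\bigr)\le a_i.$$
By (3), $(1-\rho)(a_i+1)>a_i$. Hence $\sigma(i)+\pi(i)\le a_i$. Since $\sum_ia_i=2\binom m2$, both maps have image $\{0,\dots,m-1\}$ and all these inequalities are equalities. ∎

**Lemma 7.** *The constructed election has a successful manipulation with $k$ accounts if the answer to the 2NMTS instance is "Yes".*

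*Proof.* Open $k-2$ accounts with weights $2^j\gamma_i$, for $1\le i\le p$ and $0\le j<k_i$. Their total weight $\Delta$ is at most $\rho$. Together with an account of weight $1-\Delta$, they form the first *bloc*. The second bloc is a single account of weight $1$. All accounts rank $c^*$ first, so her total score is
$$2n+(1+w)X=(1+\Omega-\theta/2)n+o(n).\tag{5}$$

By binary expansion, each $b_j$ is the weight of a set of accounts. These accounts give pair $j$ the scores $(2j-1,2j-2)$, and the others give $(2j-2,2j-1)$. Both members receive exactly their capacities.

On all other candidates, each bloc votes as one voter of weight $1$. Given a solution $\sigma,\pi$, the blocs give the $i$-th matching candidate $2T+\sigma(i)$ and $2T+\pi(i)$. The sum is her capacity.

The scores $S,\dots,n-1$ remain for the dummies. Let $G=\lfloor\theta(n-S)\rfloor$ and $S'=n-2\nu G$, so that $S\le S'<S+2\nu$. Both blocs give the scores $S,\dots,S'-1$ to the first $S'-S$ dummies.

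For $0\le a<2\nu G$, let $a'=a+G$ if $\lfloor a/G\rfloor$ is even, and $a'=a-G$ otherwise. The score pairs $(S'+a',\,n-1-a)$ use each remaining score once per bloc. Half of them sum to $(1+\theta)n+o(n)$ and half to $(1-\theta)n+o(n)$. Give the smaller sums to the last $\nu G$ dummies and the larger sums to the $\nu G$ dummies before them.

By (4), each of the last $\nu G$ dummies has total score at most $(1+\Omega-\theta)n+o(n)$. Every other dummy has index at most $n/2+o(n)$, so her total is at most
$$\Bigl(\frac{\Omega+3}2+\theta\Bigr)n+o(n)\le(1+\Omega-\theta)n+o(n),$$
where we used $\theta\le(\Omega-1)/4$. For large $z$, both bounds are below (5). ∎

Taking $z=m^{4/\eta}$ and $k=k(z)$ makes the construction a polynomial-time reduction, with instances of bounded size solved directly. Lemmas 6 and 7 then give part 1 of Theorem 3.

For part 2, use the "Yes" instance with $m=1$ and $a_1=0$. Lemma 7 gives a manipulation with $k$ accounts. One with fewer accounts could be padded with accounts of weight zero, contradicting Lemma 6. This completes the proof of Theorem 3.

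The construction has $Q\le z^d$ for large $z$. Part 2 therefore also shows that the coefficient of $\log Q$ in Theorem 2 cannot be lowered.

## 5 Conclusion

We have considered Borda manipulation by a coalition that splits a total weight of $2$, against one unweighted and $d$ weighted non-manipulators. For fixed $d$, both the worst-case number of accounts needed and the boundary between NP-completeness and P lie at $(d+o(1))\log z$. For the two non-manipulators of Shen et al. [2020], with $w$ in the input, hardness thus extends from two manipulators to $(1-\epsilon)\log z$. It does not extend to $(1+\epsilon)\log z$ unless P = NP.

These lower bounds concern exact success. If PREFIX accepts and $k\ge5$, we may round the capacities up to multiples of $2^{5-k}$ and apply the proof of Theorem 2. This shows that $k$ accounts can bring $c^*$ within $2^{5-k}$ points of the highest score.

Two questions remain open. The first is whether the votes in Theorem 1 can be found in polynomial time, since our proof of Lemma 4 shows only existence. The second is whether, for each constant $k\ge3$, some fixed rational weight $w$ already makes $k$-SBM$_1$ NP-hard.
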